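\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tot}{\mathrm{tot}}
\newcommand{\old}{\mathrm{old}}

\begin{document}

\title{Deficit Round-Robin: A Short Proof of the Non-convex Strict Service Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Deficit Round-Robin (DRR) shares a server among flows whose packets vary in size. Tabatabaee and Le Boudec found its best strict service curve in the absence of constraints on interfering traffic. Their proof takes two bounds from Boyer et al., combines them into an implicit inequality, and solves this inequality with a pseudo-inverse. We give a self-contained proof in which nothing is inverted. The curve is a maximum, over a number of rounds $k$, of a minimum of two terms, and each such minimum expresses one alternative: either the flow of interest has received $k$ quanta, or every other flow has received at most $k$ quanta, up to residual deficits. Super-additivity follows from the same formula. As in the original work, the aggregate strict service curve is super-additive and quanta are no smaller than maximum packet sizes. We also shorten the proof of tightness, for a Lipschitz-continuous aggregate curve, and we obtain the refinement for constrained interfering traffic in an equivalent form that has no maximum over subsets of flows.
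\end{abstract}
\begin{IEEEkeywords}
Deficit Round-Robin, network calculus, strict service curve, tightness.
\end{IEEEkeywords}}

\maketitle

\section{Introduction}\label{sec:intro}
Deficit Round-Robin (DRR) \cite{SV} visits a set of queues in cyclic order. Each visit grants the queue a fixed credit, its quantum, and credit that is too small to pay for the next packet is kept for the next visit. In network calculus, the guarantee that such a scheduler gives to one flow is described by a strict service curve, from which delay and backlog bounds follow.

Boyer et al.\ \cite{BSS} derived a strict service curve for DRR that holds whatever the other flows do. Bouillard \cite{Bou} improved it for interfering flows with concave arrival curves and a convex aggregate service. Tabatabaee and Le Boudec \cite{TL} then found the exact answer for unconstrained interfering traffic. Their main theorem \cite[Thm.~1]{TL} gives a non-convex strict service curve and states that it is super-additive. They also show that it cannot be improved \cite[Thm.~2]{TL}, and they refine it when the interfering flows have arrival curves \cite[Thm.~5]{TL}. Their method, the pseudo-inverse, had been used for Interleaved Weighted Round-Robin in \cite{IWRR}. We know of no other route to this curve.

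Our first contribution is a simpler proof of the main theorem, under the assumptions of \cite{TL} (Section~\ref{sec:drr}). The original proof estimates the number of rounds from the service received by the flow of interest. This service is the unknown, so the estimate is implicit and must be inverted. We let the number of rounds be a free parameter $k$. Every $k$ then gives an explicit guarantee, and the curve of \cite{TL} is the maximum of these guarantees. The proof uses only the definitions. It includes super-additivity, for which the proof in \cite[App.~A.1]{TL} gives no argument.

Our second contribution is a shorter proof of the two companion results. For tightness, where the aggregate curve is assumed Lipschitz-continuous as in \cite{TL}, we use a trajectory in which all packets are present from the start and whose output traces the curve. For the refinement, fixing $k$ decouples the interfering flows, so that the maximum over $2^{n-1}$ subsets in \cite{TL} becomes a sum of $n-1$ minima for each $k$.

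Several ingredients are not ours. The accounting of deficits goes back to Shreedhar and Varghese \cite{SV}. Combined with the alternation of visits, it also underlies \cite{BSS} and \cite{TL}; we prove the form that we need. The term $k=1$ of our maximum is used as a strict service curve by Tabatabaee, Bouillard, and Le Boudec \cite[Sec.~III-A]{TBL}. Bounding each interferer by the smaller of a round-based and a traffic-based quantity is customary in the response-time analysis of round-robin, e.g., \cite{Racu}.

Section~\ref{sec:bg} gives the model and describes the original proof. Section~\ref{sec:curve} presents the main theorem and its tightness, and Section~\ref{sec:refine} presents the refinement. Proofs are in Appendix~\ref{sec:proofs}.

\section{Background}\label{sec:bg}

\subsection{Network Calculus Background}\label{sec:nc}
The notation follows \cite{TL}; see \cite{LT,BBC} for the theory. We write $\mathscr F$ for the non-decreasing functions from $\mathbb R^+$ to $\mathbb R^+\cup\{+\infty\}$, and $[x]^+=\max(x,0)$. Consider a flow with cumulative input $A$ and cumulative output $D$. A function $f\in\mathscr F$ is a \emph{strict service curve} for it if $D(t)-D(s)\ge f(t-s)$ whenever the flow is backlogged throughout $(s,t]$. A function $\alpha\in\mathscr F$ is an \emph{arrival curve} for $A$ if $A(t)-A(s)\le\alpha(t-s)$ for all $s\le t$. We call $f$ \emph{super-additive} if $f(s+t)\ge f(s)+f(t)$ for all $s,t$.

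We use $\lambda_1(t)=t$, the stair function $\nu_{a,b}(t)=a\lceil t/b\rceil$, and the operations
\begin{align*}
(f\otimes g)(t)&=\inf_{0\le u\le t}\{f(t-u)+g(u)\},\\
(f\oslash g)(t)&=\sup_{u\ge0}\{f(t+u)-g(u)\},\\
[f]^+_\uparrow(t)&=\sup_{0\le u\le t}[f(u)]^+.
\end{align*}
One textbook result is needed, and only in Section~\ref{sec:refine}: if a flow has arrival curve $\alpha$ and strict service curve $f$, then its output has arrival curve $\alpha\oslash f$ \cite[Prop.~1.3.5 and Thm.~1.4.3]{LT}.

\subsection{Deficit Round-Robin}\label{sec:drr}
Each flow $j\in\{1,\dots,n\}$ has a queue, a quantum $Q_j>0$, and a deficit that is initially zero. The scheduler \emph{visits} the queues in the order $1,\dots,n,1,\dots$. A visit to an empty queue does nothing. A visit to a non-empty queue $j$ adds $Q_j$ to the deficit. Then, as long as there is a head packet whose size does not exceed the deficit, this packet is sent and its size is subtracted from the deficit. If the queue becomes empty, the deficit is reset to zero.

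Only sending takes time. The output $D_j$ grows by the size of a packet between the start and the end of its sending, and it is constant otherwise. A flow is backlogged when its queue, including the packet being sent, is non-empty.

Quanta and packet sizes are multiples of a unit $\epsilon$. Packets of flow $j$ have size at most $l_j^{\max}$, and $d_j=l_j^{\max}-\epsilon$ is the \emph{maximum residual deficit}, written $d_j^{\max}$ in \cite{TL}. The aggregate of all flows has a finite strict service curve $\beta$. Following the convention of \cite[Sec.~2.1]{TL}, $\beta$ is super-additive; in particular $\beta(0)=0$.

In \cite[App.~A.2]{TL}, the model is taken to satisfy $Q_j\ge l_j^{\max}$ for all $j$. We need this only for tightness. Elsewhere it suffices that the flow of interest $i$ has $Q_i\ge d_i$, without which \eqref{eq:gamma} below would evaluate $\psi_i$ outside $\mathbb R^+$.

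\subsection{Strict Service Curve of Tabatabaee and Le Boudec}\label{sec:tl}
Let $Q_\tot=\sum_jQ_j$. The curve of \cite{TL} for flow $i$ is $\beta_i^0=\gamma_i\circ\beta$, where
\begin{align}
\gamma_i(y)&=(\lambda_1\otimes\nu_{Q_i,Q_\tot})\big([y-\psi_i(Q_i-d_i)]^+\big)\notag\\
&\quad+\min\Big(\Big[y-\sum_{j\ne i}(Q_j+d_j)\Big]^+,\,Q_i-d_i\Big),\label{eq:gamma}\\
\psi_i(x)&=x+\sum_{j\ne i}\Big(\Big\lfloor\frac{x+d_i}{Q_i}\Big\rfloor Q_j+Q_j+d_j\Big).\label{eq:psi}
\end{align}
The original proof counts the complete services of flow $i$ in a backlogged interval $(s,t]$ and imports from \cite{BSS} two bounds that involve this count. Eliminating the count gives $\beta(t-s)\le\psi_i(D_i(t)-D_i(s))$. The lower pseudo-inverse of the discontinuous function $\psi_i$ is then applied to both sides, and is identified with \eqref{eq:gamma} by reflecting a graph. In our proof, $\psi_i$ enters only through the one constant that appears in \eqref{eq:gamma}.

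\section{DRR Strict Service Curve as a Maximum over Rounds}\label{sec:curve}
Fix a flow of interest $i$. Let $a_0=b_0=0$ and, for integers $k\ge1$,
\begin{equation}\label{eq:ab}
a_k=kQ_i-d_i,\qquad b_k=\sum_{j\ne i}(kQ_j+d_j).
\end{equation}
In $k$ rounds, a backlogged flow $i$ sends at least $a_k$, and the other flows together send at most $b_k$. The following is \cite[Thm.~1]{TL}, together with the formula that carries our proof.

\begin{theorem}[Non-convex Strict Service Curve]\label{thm:main}
In the model of Section~\ref{sec:drr}, let $i$ be a flow with $Q_i\ge d_i$. The function $\gamma_i$ in \eqref{eq:gamma} satisfies
\begin{equation}\label{eq:max}
\gamma_i(y)=\max_{k\ge0}\,\min(a_k,\;y-b_k),\qquad y\ge0.
\end{equation}
The function $\beta_i^0=\gamma_i\circ\beta$ is a strict service curve for flow $i$, and it is super-additive.
\end{theorem}

The proof is in Appendix~\ref{sec:pmain}. Each term of \eqref{eq:max} has a direct meaning: until flow $i$ has sent $a_k$, it receives all of the aggregate service $y$ except at most $b_k$. The next statement is \cite[Thm.~2]{TL}.

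\begin{theorem}[Tightness]\label{thm:tight}
Fix $n$, the quanta, the maximum packet sizes, and $\beta$, as in Section~\ref{sec:drr}. Assume that $Q_j\ge l_j^{\max}$ for all $j$ and that $\beta$ is Lipschitz-continuous. If $f\in\mathscr F$ is a strict service curve for flow $i$ in every DRR system with these parameters, then $f\le\beta_i^0$.
\end{theorem}

The proof is in Appendix~\ref{sec:ptight}. It shows that $k$ rounds can yield exactly $a_k$ and $b_k$, for all $k$ at once.

\section{Refinement with Arrival Curves of Interfering Flows}\label{sec:refine}
Let $N_i$ be the set of flows other than $i$. For $J\subseteq N_i$, let $\bar J=N_i\setminus J$, and let $\gamma_i^J$ be the function \eqref{eq:gamma} for a scheduler that has only the flows in $J\cup\{i\}$.\footnote{Its stair function thus has period $Q_i+\sum_{j\in J}Q_j$. The term $Q_i$ is missing from the printed period in Eq.~(21) of the arXiv version of \cite{TL}. This is a misprint: the proof there takes $\gamma_i^J$ to be the pseudo-inverse of \eqref{eq:psi} with the sum restricted to $J$, which is the function used here.}

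\begin{theorem}[Full Mapping without Subsets]\label{thm:map}
Under the assumptions of Theorem~\ref{thm:main}, suppose that every flow $j$ has an arrival curve $\alpha_j$ and a strict service curve $\beta_j^\old$. Let $\alpha_j^*=\alpha_j\oslash\beta_j^\old$ and
\begin{align}
b_k^*(u)&=\sum_{j\ne i}\min\big(kQ_j+d_j,\;\alpha_j^*(u)\big),\notag\\
g_i(t)&=\sup_{0\le u\le t}\,\sup_{k\ge1}\big[\min\big(a_k,\;\beta(u)-b_k^*(u)\big)\big]^+.\label{eq:g}
\end{align}
Then $\max(\beta_i^\old,g_i)$ is a strict service curve for flow $i$, and
\begin{equation}\label{eq:subsets}
g_i=\max_{J\subseteq N_i}\gamma_i^J\circ\Big[\beta-\sum_{j\in\bar J}\alpha_j^*\Big]^+_\uparrow.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:pmap}. By \eqref{eq:subsets}, $\max(\beta_i^\old,g_i)$ is exactly the curve of \cite[Thm.~5]{TL}. In \eqref{eq:g}, one can stop at the first $k\ge1$ with $a_k\ge\beta(t)$, because from there on the minimum equals its second argument, which does not increase with $k$.

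\section{Conclusion}
The non-convex strict service curve of DRR is the upper envelope of one elementary guarantee per number of rounds. In this form, its validity and its super-additivity can be read from the two sequences in \eqref{eq:ab}, without a pseudo-inverse. The same sequences describe the worst-case trajectory and, when capped by output arrival curves, give the refinement for constrained interfering traffic.

\appendices
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pmain}
All that we need from the scheduler is the following alternative.

\begin{lemma}\label{lem:alt}
Let flow $i$ be backlogged throughout $(s,t]$, and write $\Delta_j=D_j(t)-D_j(s)$. For every $k\ge1$,
\[
\Delta_i\ge a_k\quad\text{or}\quad\Delta_j\le kQ_j+d_j\ \text{ for all }j\ne i.
\]
\end{lemma}
\begin{proof}
Between visits, the deficit of any queue $j$ lies in $[0,d_j]$, because it is zero or smaller than the size of a packet. Hence $k$ consecutive visits to $j$ send at most $kQ_j+d_j$. If the queue is never empty, all $k$ quanta are granted and no reset occurs, so these visits send at least $kQ_j-d_j$.

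Suppose that $\Delta_j>kQ_j+d_j$ for some $j\ne i$. Then the first and the last visit to $j$ that output data in $(s,t]$ are at least $k$ rounds apart. Between them lie $k$ consecutive visits to $i$. These are inside $(s,t]$, where queue $i$ is never empty, so they send at least $a_k$.
\end{proof}

\textbf{Step 1: Strict Service.}
Let $(s,t]$ be backlogged for flow $i$, and put $y=\beta(t-s)$. The aggregate is backlogged too, so $\sum_j\Delta_j\ge y$. By Lemma~\ref{lem:alt}, for every $k\ge1$ we have $\Delta_i\ge a_k$ or $\Delta_i\ge y-b_k$. Also $\Delta_i\ge0=a_0$. Thus $\Delta_i$ is at least the right-hand side of \eqref{eq:max}.

\textbf{Step 2: Formula \eqref{eq:max}.}
We read the graph of \eqref{eq:gamma}. For an integer $m\ge0$ and $mQ_\tot\le z\le(m+1)Q_\tot$,
\[
(\lambda_1\otimes\nu_{Q_i,Q_\tot})(z)=mQ_i+\min(z-mQ_\tot,\,Q_i).
\]
Indeed, $z-u+\nu_{Q_i,Q_\tot}(u)$ decreases in $u$ along each stair, and it does not increase from one multiple of $Q_\tot$ to the next, so its infimum is at $u=mQ_\tot$ or $u=z$.

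Since $\psi_i(Q_i-d_i)=a_1+b_2$, the first term of \eqref{eq:gamma} therefore rises by $Q_i$, at unit slope, starting from each point $a_1+b_2+mQ_\tot=a_{m+1}+b_{m+2}$. The second term rises by $a_1$, at unit slope, starting from $b_1$. Hence $\gamma_i$ is continuous, vanishes at $0$, is constant outside the \emph{ramps} $[a_{k-1}+b_k,\,a_k+b_k]$, $k\ge1$, and satisfies
\begin{equation}\label{eq:ramp}
\gamma_i(y)=y-b_k\quad\text{on the $k$th ramp.}
\end{equation}
Its slopes are $0$ and $1$, and its graph contains the point $(a_k+b_k,\,a_k)$, so $\gamma_i(y)\ge\min(a_k,y-b_k)$ for all $k\ge0$. Equality holds on the $k$th ramp and on the plateau after it, with $k=0$ for the initial plateau. This proves \eqref{eq:max}. By Step~1, $\beta_i^0$ is a strict service curve.

\textbf{Step 3: Super-additivity.}
By \eqref{eq:ab}, $a_k+a_m\le a_{k+m}$ and $b_k+b_m\ge b_{k+m}$ for all $k,m\ge0$. If $k$ and $m$ attain the maximum in \eqref{eq:max} at $y$ and $y'$, then
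\begin{align*}
\gamma_i(y)+\gamma_i(y')&\le\min(a_{k+m},\;y+y'-b_{k+m})\\
&\le\gamma_i(y+y').
\end{align*}
As $\gamma_i$ is non-decreasing and $\beta$ is super-additive, $\gamma_i\circ\beta$ is super-additive.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:tight}}\label{sec:ptight}
Take $\epsilon=1$, let $K>0$ be a Lipschitz constant of $\beta$, and fix $\tau\ge0$. We build a trajectory in which flow $i$ is backlogged on an interval of length $\tau$ and receives exactly $\beta_i^0(\tau)$ there. This gives $f(\tau)\le\beta_i^0(\tau)$.

\textbf{Step 1: The Packets.}
All packets are in the queues when the scheduler starts, at time $0$. As long as queue $j$ is non-empty, its first $m$ visits send the longest initial run of packets of total size at most $mQ_j$.

We \emph{mark} some visits to each queue. If the $m$th visit to $j$ is marked, a packet of size $l_j^{\max}=d_j+1$ occupies the positions $(mQ_j-d_j,\,mQ_j+1]$ in the data of flow $j$. All other packets have size $1$. Since $Q_j\ge d_j+1$, the large packets do not overlap, and $mQ_j$ is a packet boundary when $m$ is unmarked. So the first $m$ visits send $mQ_j-d_j$ if the $m$th is marked, and $mQ_j$ otherwise.

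Let $s$ denote the end of the second visit to $i$, so that every queue is visited before $s$. For each $j\ne i$, mark only its last visit before $s$. For $i$, mark all visits after $s$. Let $V$ be the amount of data sent up to $s$; it does not depend on the speed of the server. Give each flow more than $V+\beta(\tau)$ data.

\textbf{Step 2: The Server.}
Set $s=V/K$ and, until the system is empty, let the aggregate output be
\[
D(t)=K\min(t,s)+\beta([t-s]^+).
\]
For $u\le v$ in this busy period, put $u'=[u-s]^+$, $v'=[v-s]^+$ and $w=v'-u'\in[0,v-u]$. Super-additivity and then the Lipschitz bound give
\begin{align*}
D(v)-D(u)&=K(v-u-w)+\beta(v')-\beta(u')\\
&\ge K(v-u-w)+\beta(w)\ \ge\ \beta(v-u).
\end{align*}
Thus the aggregate receives the strict service curve $\beta$. No queue is empty by time $s+\tau$, because $D(s+\tau)=V+\beta(\tau)$.

\textbf{Step 3: The Output.}
After $s$, the successive visits to $j\ne i$ send $Q_j+d_j,Q_j,Q_j,\dots$, and those to $i$ send $Q_i-d_i,Q_i,Q_i,\dots$. The output after $s$ therefore consists, for $k=1,2,\dots$ in turn, of an amount $b_k-b_{k-1}$ from the other flows followed by an amount $a_k-a_{k-1}$ from flow $i$. In other words, flow $i$ is being served exactly when the total output since $s$ lies on a ramp of $\gamma_i$. By \eqref{eq:ramp}, $D_i(s+\tau)-D_i(s)=\gamma_i(\beta(\tau))$.\hfill$\square$

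\subsection{Proof of Theorem~\ref{thm:map}}\label{sec:pmap}
Let $(s,t]$ be backlogged for flow $i$, and let $0\le u\le t-s$. Apply Lemma~\ref{lem:alt} to $(s,s+u]$. In this interval every flow $j$ also outputs at most $\alpha_j^*(u)$, by the result quoted in Section~\ref{sec:nc}. So, for every $k\ge1$, flow $i$ outputs at least $a_k$ or at least $\beta(u)-b_k^*(u)$. Since $D_i$ is non-decreasing, $D_i(t)-D_i(s)\ge g_i(t-s)$. By assumption, also $D_i(t)-D_i(s)\ge\beta_i^\old(t-s)$. This proves the first claim.

For \eqref{eq:subsets}, put
\[
b_k^J=\sum_{j\in J}(kQ_j+d_j),\qquad z_J=\beta-\sum_{j\in\bar J}\alpha_j^*.
\]
Choosing one argument in each minimum of $b_k^*(u)$ amounts to choosing a subset $J$, so $\beta(u)-b_k^*(u)=\max_J\big(z_J(u)-b_k^J\big)$. Hence
\[
g_i(t)=\max_J\,\sup_{k\ge1}\,\sup_{0\le u\le t}\big[\min\big(a_k,\;z_J(u)-b_k^J\big)\big]^+.
\]
The map $z\mapsto[\min(a_k,z-b_k^J)]^+$ is continuous, non-decreasing, and zero for $z\le0$. The innermost supremum is therefore its value at $[z_J]^+_\uparrow(t)$. By \eqref{eq:max} for the flows in $J\cup\{i\}$, the supremum over $k$ is then $\gamma_i^J\big([z_J]^+_\uparrow(t)\big)$, the positive part accounting for the term $k=0$.\hfill$\square$

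\end{document}
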